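# Exact Current Ratings for Joint Overcurrent and Overvoltage Safety of Grid-Forming Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the current rating that an LC-filtered inverter needs in order to avoid both overcurrent and overvoltage on an unknown grid. The model is averaged and continuous-time. The grid voltage is any signal of magnitude at most $V$, the line resistance is arbitrary, and the line inductance is only known to be at least $L_{\min}$. Let $I_{\rm s}=V\sqrt{C_{\rm f}/L_{\min}}$, where $C_{\rm f}$ is the filter capacitance. Suppose that the terminal voltage is unconstrained, and that the capacitor voltage and the grid current are initially at most $V$ and $I_0$. We prove that the terminal current can be kept within $I_{\max}$, and the capacitor voltage within $V+\varepsilon$ for every assigned $\varepsilon>0$, if
$$I_0<2\sqrt{I_{\max}^2-I_{\rm s}^2}-I_{\max},$$
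and only if the non-strict inequality holds. A memoryless safety filter attains this bound with any nominal controller. A decentralized version protects any number of inverters on RL networks with a common, bounded $R/L$ ratio. We then limit the terminal voltage. On constant lines, and for $I_0<I_{\max}$, some finite DC-link voltage suffices to enforce the current limit if $I_{\max}>I_{\rm s}$, and none does if $I_{\max}<I_{\rm s}$. For a prescribed terminal-voltage limit of at least $V$, we obtain the exact rating in closed form. That formula assumes a lossless filter with inductance below $L_{\min}$, zero initial capacitor current, a sufficiently large load, and a resistive line drop included in $V$.

## I. Introduction

A grid-forming (GFM) inverter is expected to act as a voltage source, although it tolerates little more than its rated current. Current limiting therefore governs its response to faults [2]. Safety filters based on control barrier functions (CBFs) [3] enforce the limit while leaving a nominal controller in charge during normal operation.

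Rathnayake and Geng [1] recently obtained such a guarantee for an LC-filtered inverter facing an unknown line and an arbitrary bounded grid voltage. Their nominal controller regulates the voltage at the point of common coupling (PCC) to an assignable accuracy, and their filter enforces a hard current limit. When the filter is in use, however, the only remaining voltage guarantee is a bound that depends on the unknown line. They observe a tradeoff between the two objectives in simulation, but do not quantify it.

The missing voltage guarantee also affects the current limit, because an inverter loses control of its current when the capacitor voltage exceeds what its DC link can oppose. The terminal voltage is unlimited in [1]. Groß [4] shows that current and modulation limits are compatible at a sampling instant, provided that the filter voltage, together with a damping term, lies within the modulation limit. That proviso remains a hypothesis. The safety filter of [5] is designed for an RL branch without a capacitor, and that of [6] treats the PCC voltage as stationary. To our knowledge, no earlier result characterizes when current and voltage can both be kept safe against all bounded grid voltages.

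We answer this question. The rating is determined by one event: a reversal of the grid voltage on the stiffest lossless line. If an inverter operating at voltages up to $V$ can survive that event with some margin when it is announced in advance, then it can survive every admissible grid voltage on every admissible line without warning. The contributions are as follows.

*1) Exact rating (Theorems 1 and 2):* For an unconstrained terminal voltage, two explicit inequalities are necessary for joint safety, and their strict versions are sufficient. The line parameters may vary with time.

*2) Networks (Theorem 3):* The same inequalities, checked at each inverter separately, guarantee joint safety on RL networks with a common, bounded $R/L$ ratio, provided the initial voltages are below $V$. The rating does not depend on the number of inverters.

*3) Threshold for a finite DC link (Theorem 4):* On constant lines, $I_{\rm s}$ is the threshold for enforcing the current limit alone with a terminal voltage bounded uniformly over the lines.

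*4) Exact rating for a given DC link (Theorem 5):* In the regime specified in Section IV-B, the required headroom $I_{\max}-I_0$ is given by two angles of an explicit triangle.

The proofs build on robust invariant sets [7], extremal aiming [8], Posicast cancellation of a resonance by a delay [9], disturbance-affine policies [10], state-plane analysis [11], and dry-friction damping [12]. Affine policies are known to be optimal for certain scalar problems [13]. The main new step is an explicit affine policy that loses nothing in the present problem, which has four or six states and circular constraints.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbb D$ is the closed unit disc in $\mathbb R^2$, and $\operatorname{sat}_M$ is the projection onto $M\mathbb D$. We write $\hat f(t)=\int_0^tf(s)\,ds$ and $(f*d)(t)=\int_0^tf(s)d(t-s)\,ds$. Signals are measurable, and differential equations hold almost everywhere.

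Section II gives the model. Sections III and IV state the results without and with a terminal-voltage limit. Section V evaluates them, Section VI contains the proofs, and Section VII concludes.

## II. Modeling of Grid-Connected Inverters

### A. Circuit Dynamics

We use the circuit of [1], written in the stationary frame with time scaled by the base angular frequency:
$$
L_{\rm f}\dot i_{\rm t}=v_{\rm t}-v_{\rm c}-R_{\rm f}i_{\rm t},\qquad
C_{\rm f}\dot v_{\rm c}=i_{\rm t}-i_{\rm g},\qquad
L\dot i_{\rm g}=v_{\rm c}-v_{\rm g}-Ri_{\rm g}. \tag{1}
$$
All signals take values in $\mathbb R^2$. The input is the terminal voltage $v_{\rm t}$. The terminal current $i_{\rm t}$, the PCC voltage $v_{\rm c}$ and the grid current $i_{\rm g}$ are measured, and the filter parameters are known. Passing to a dq frame preserves magnitudes, so the results do not depend on the droop law.

**Assumption 1.** *The grid voltage satisfies $\|v_{\rm g}(t)\|\le V$. The line parameters are locally bounded, with $R(t)\ge0$ and $L(t)\ge L_{\min}>0$. The controller knows only $V$ and $L_{\min}$.*

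Such a grid is called *admissible*. Sags, phase jumps, unbalance and harmonics are all allowed. Define
$$
Z=\sqrt{L_{\min}/C_{\rm f}},\qquad I_{\rm s}=V/Z,\qquad T=\sqrt{L_{\min}C_{\rm f}},\qquad \kappa=L_{\rm f}/L_{\min}. \tag{2}
$$

Choose a base voltage $V_{\rm b}$, equal to $V$ unless stated otherwise. Divide voltages by $V_{\rm b}$, currents by $V_{\rm b}/Z$, and time by $T$. Let $u,v,i,w,g$ be the normalized versions of $i_{\rm t}$, $v_{\rm c}$, $i_{\rm g}$, $v_{\rm t}-R_{\rm f}i_{\rm t}$ and $v_{\rm g}$. Then
$$
\kappa\dot u=w-v,\qquad \dot v=u-i,\qquad \dot i=\sigma(v-g)-\rho i, \tag{3}
$$
where $\sigma=L_{\min}/L\in(0,1]$ and $\rho=RT/L\ge0$. The normalized current limit is $J=ZI_{\max}/V_{\rm b}$.

### B. Safety Objective

For $0<V_0\le V$ and $I_0>0$, the operating envelope is
$$
\mathcal E=\{\|i_{\rm t}\|\le I_{\max},\ \|v_{\rm c}\|\le V_0,\ \|i_{\rm g}\|\le I_0\}. \tag{4}
$$
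It places no restriction on the power factor.

**Definition 1.** *The voltage ceiling is assignable on $\mathcal E$ if, for every $\varepsilon>0$, some causal controller keeps $\|i_{\rm t}\|\le I_{\max}$ and $\|v_{\rm c}\|\le V+\varepsilon$ for all $t\ge0$, for every admissible grid and every initial state in $\mathcal E$.*

The ceiling thus equals the bound assumed for the grid voltage. If the grid is known to stay further below the ceiling, our conditions remain sufficient, but we do not claim that they remain necessary.

## III. Joint Current and Voltage Limiting

### A. The Required Rating

The two rating inequalities are
$$
(V+V_0)^2+Z^2(I_{\max}+I_0)^2\le4Z^2I_{\max}^2, \tag{5}
$$
$$
2I_{\rm s}\le\sqrt3\,I_{\max}. \tag{6}
$$
For $V_0=V$, inequality (5) implies the strict form of (6), and it reads $I_0\le2\sqrt{I_{\max}^2-I_{\rm s}^2}-I_{\max}$.

**Theorem 1 (Necessity).** *(a) Let $\ell$ be a unit vector. Take $L=L_{\min}$, $R=0$, $v_{\rm g}\equiv-V\ell$, $v_{\rm c}(0)=V_0\ell$ and $i_{\rm g}(0)=I_0\ell$. Every terminal current with $\|i_{\rm t}\|\le I_{\max}$ gives*
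$$
\max_{0\le t\le\pi T}\|v_{\rm c}(t)\|\ge V+\sqrt{(V+V_0)^2+Z^2(I_{\max}+I_0)^2}-2ZI_{\max}. \tag{7}
$$
*For a small constant $R>0$, the bound holds up to an error $O(R)$.*

*(b) If the voltage ceiling is assignable on $\mathcal E$, then (5) and (6) hold.*

The proof is given in Section VI-B.

**Remark 1.** Part (a) applies even to a controller that knows the line and the future grid voltage. For $I_0=I_{\max}$, the right side of (7) always exceeds $V$. A limiter that holds the PCC voltage until the grid current reaches $I_{\max}$ therefore acts too late.

### B. Safe Set and Safety Filter

Introduce a current command $\mu$ and a constant $\tau>0$ by
$$
w=v+\kappa(\mu-u)/\tau,\qquad\text{so that}\qquad \tau\dot u=\mu-u. \tag{8}
$$
If $\|\mu\|\le J$ and $\|u(0)\|\le J$, then $\|u(t)\|\le J$ for all $t$. Through (8), a nominal terminal voltage $v_{\rm t}^{\rm n}$ defines a nominal command $\mu^{\rm n}$.

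The safe set is built from the auxiliary system
$$
\dot y=\mu-i,\qquad \dot i=y-d,\qquad d(t)\in\mathbb D. \tag{9}
$$
Let $J>2/\sqrt3$. For $\nu\in(0,1]$, put
$$
J_0(\nu)=\sqrt{4J^2-(1+\nu)^2}-J,\quad \psi=\frac{J+J_0}{1+\nu},\quad \beta=\frac{J-J_0}{1+\nu},\quad \lambda=\min\Big\{1,\frac{J_0}{1-\beta}\Big\}, \tag{10}
$$
and $t_1=\operatorname{arccot}\psi$. Then $0<J_0<J$ and $\beta=\sqrt{1+\psi^2}-\psi=\tan(t_1/2)\in(0,1)$.

For an initial state $(y,i)=(\nu p,J_0q)$ with $p,q\in\mathbb D$, set $n=\lambda q+(1-\lambda)p$ and $m=\nu p+n$, and apply
$$
\mu(t)=\begin{cases}
J_0q-\psi m,&0\le t<t_1,\\
J_0q+\beta m,&t_1\le t<\pi/2,\\
J_0q+\beta m-n-d(t-\pi/2),&t\ge\pi/2.
\end{cases} \tag{11}
$$
The first stage turns the capacitor voltage against the line current. The last stage cancels the ringing caused by each part of the disturbance a quarter period after it enters.

Given $\nu_0\in(0,1]$, let $\mathcal K\subset\mathbb R^4$ be the closed convex hull of all states reached under (11), over all $t,p,q,d$ and $\nu\in\{\nu_0,1\}$. These states are given explicitly in (19). The policy (11) serves only to define $\mathcal K$, and the filter never measures $d$.

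For a point $x$, let $\bar x$ be its projection onto $\mathcal K$, let $e=x-\bar x$, and let $e_1\in\mathbb R^2$ be the first block of $e$. The filter is
$$
\mu=\begin{cases}\operatorname{sat}_J(\mu^{\rm n}),&x\in\mathcal K,\\ -Je_1/\|e_1\|,&x\notin\mathcal K,\end{cases} \tag{12}
$$
where $0/0=0$. Since this law is discontinuous, solutions are understood in the sense of Krasovskii. They exist, and can be continued as long as they are bounded [14]. Along every solution,
$$
\|\mu\|\le J,\qquad e_1^\top\mu=-J\|e_1\|. \tag{13}
$$
The safety proofs use only (13), so the nominal command may come from any controller, including the adaptive one of [1].

### C. Safety Guarantees

**Theorem 2 (Sufficiency).** *Suppose that (5) and (6) hold strictly, and let $\varepsilon>0$. There are constants $V_{\rm b},\nu_0,\tau$ for which the filter (8), (12), with $x=(v+\tau u,\,i)$, has the following properties. For every admissible grid, every nominal command and every initial state in $\mathcal E$, all solutions exist on $[0,\infty)$ and satisfy*
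$$
\|i_{\rm t}\|\le I_{\max},\qquad\|i_{\rm g}\|\le I_{\max},\qquad\|v_{\rm c}\|\le V+\varepsilon .
$$
*The terminal voltage has a bound that is independent of the grid. It equals $v^{\rm n}_{\rm t}$ whenever the state is in $\mathcal E$ and $\|\mu^{\rm n}\|\le J$.*

The proof is given in Section VI-C.

Now consider $N$ inverters, each with its own parameters. Replace the last equation of (1) by
$$
\dot i_{{\rm g},k}=\sum_l\gamma_{kl}(t)(v_{{\rm c},k}-v_l)-\varrho_k(t)\,i_{{\rm g},k},\qquad
\gamma_{kl}\ge0,\quad\sum_l\gamma_{kl}\le\frac1{L_{\min,k}},\quad0\le\varrho_k\le\bar\varrho. \tag{14}
$$
Here $v_l$ ranges over the other PCC voltages and over finitely many source voltages of magnitude at most $V$. Ground counts as a source.

Every network of RL branches with a common ratio $R/L=\varrho\le\bar\varrho$ has the form (14). Indeed, its vector of nodal injections $\mathbf i$ satisfies $\dot{\mathbf i}=\Lambda\mathbf v-\varrho\,\mathbf i$, where $\Lambda$ is the Laplacian with weights $1/L$. Eliminating the interior nodes gives another Laplacian, whose diagonal entries are no larger [15]. In particular, the bound on $\sum_l\gamma_{kl}$ holds if inverter $k$ is connected through its own inductance of at least $L_{\min,k}$. Switching is allowed if the branch currents stay continuous.

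**Theorem 3 (Networks).** *Suppose that each inverter satisfies (5) and (6) strictly, with $V_{0,k}<V$. Then each inverter has a filter of the form (8), (12), using only its own state and parameters, $V$ and $\bar\varrho$, with the following property. For every network (14), all nominal commands and all initial states in the envelopes $\mathcal E_k$, the conclusions of Theorem 2 hold at every inverter with $\varepsilon=0$.*

The proof is given in Section VI-D.

**Remark 2.** Without a common ratio, no finite rating suffices for all initial branch currents. Connect one inverter to the source $V\ell$ by two lines of inductance $2L_{\min}$, with resistances $0$ and $R$. Let their initial currents be $-2V\ell/R$ and $2V\ell/R$, and suppose that $\|v_{\rm c}\|\le V$. Along $\ell$, the second current stays above $V/R$ for $t\le L_{\min}/(2R)$. On this interval $2L_{\min}\ell^\top\dot i_{\rm g}\le-V$, so $C_{\rm f}\ell^\top\dot v_{\rm c}\ge Vt/(2L_{\min})-I_{\max}$. For small $R$, this contradicts $\|v_{\rm c}\|\le V$.

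## IV. Current Limiting with a Finite DC Link

### A. The Threshold for Current Limiting

We first drop the voltage ceiling and ask whether the current limit can be enforced with $\|v_{\rm t}\|\le U$ for some finite $U$.

**Theorem 4 (Finite DC link).** *Consider admissible grids with constant $R$ and $L$.*

*(a) Let $I_{\max}<I_{\rm s}$ and $U<\infty$. For $L=L_{\min}$, a suitable sinusoidal $v_{\rm g}$ and every sufficiently small $R>0$, no solution of (1) satisfies $\|i_{\rm t}\|\le I_{\max}$ and $\|v_{\rm t}\|\le U$ for all $t\ge0$.*

*(b) Let $I_{\max}>\max\{I_{\rm s},I_0\}$. There are one controller and one $U<\infty$ such that both limits hold for all these grids and all initial states in $\mathcal E$.*

The proof is given in Section VI-E. Thus, below $I_{\rm s}$, the line-independent current guarantee of [1] cannot be realized with any DC link.

### B. The Rating for a Given DC Link

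Fix $U\ge V$ and assume $L_{\rm f}<L_{\min}$. Let $\omega_{\rm r}^2=(L_{\rm f}+L_{\min})/(L_{\rm f}L_{\min}C_{\rm f})$. The lengths
$$
U+V,\qquad U-V+(1+\kappa)(V+V_0),\qquad 2U
$$
form a nondegenerate triangle. Let $\theta_1$ and $\theta_2$ be its angles opposite the first and second sides. For $\chi\in[0,1]$, define
$$
\mathcal F_\chi=\Big\{\|v_{\rm c}\|\le(1-\chi)V_0,\ \ \frac{\|L_{\rm f}i_{\rm t}+L_{\min}i_{\rm g}\|}{L_{\rm f}+L_{\min}}\le(1-\chi)I_0,\ \ \|i_{\rm t}-i_{\rm g}\|\le\chi\omega_{\rm r}C_{\rm f}V\Big\}.
$$
The set $\mathcal F_0$ is the envelope with zero capacitor current. The choice $\chi=1/\omega_{\rm r}$, when $\omega_{\rm r}\ge1$, accommodates the capacitor current of a steady state at base frequency.

**Theorem 5 (Rating under all three limits).** *Let $R_{\rm f}=0$, $L_{\rm f}<L_{\min}$, $U\ge V$, and*
$$
I_0\ge\frac{V}{\omega_{\rm r}L_{\rm f}}\max\Big\{\frac\pi2,\ \theta_1\frac{U+V_0}{V+V_0}\Big\}. \tag{15}
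$$
*Consider the admissible grids with $\|v_{\rm g}\|+RI_{\max}\le V$. There is a controller that keeps $\|v_{\rm t}\|\le U$, $\|i_{\rm t}\|\le I_{\max}$ and $\|v_{\rm c}\|\le V$, for all these grids and all initial states in $\mathcal F_0$, if and only if*
$$
I_{\max}\ge I_0+\frac{(U+V)\theta_2-(U-V)\theta_1}{\omega_{\rm r}(L_{\rm f}+L_{\min})}. \tag{16}
$$
*When (16) holds, one memoryless safety filter enforces these limits and $\|i_{\rm g}\|\le I_{\max}$ from every $\mathcal F_\chi$. It outputs $\operatorname{sat}_U(v_{\rm t}^{\rm n})$ in the interior of each $\mathcal F_\chi$. These filters also protect any number of such inverters on a lossless network, that is, (14) with $\bar\varrho=0$.*

The proof is given in Section VI-F. By (3), sufficiency extends to $R_{\rm f}>0$ with terminal-voltage limit $U+R_{\rm f}I_{\max}$.

## V. Numerical Results

The following values are evaluations of the formulas, in p.u., with $V=V_0=1$.

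The example of [1] has $C_{\rm f}=0.3$ and $I_{\max}=1.2$. Taking its line inductance as $L_{\min}=0.8$ gives $I_{\rm s}=0.612$. The load threshold in (5) is then $0.864$, and carrying $I_0=1$ safely requires a rating of $1.305$. At the rating $1.2$, a reversal on a lossless line forces a PCC voltage of at least $1.19$ from $I_0=1$. The bound rises to $1.48$ if the controller holds the voltage until the current reaches its limit. For $L_{\min}<0.208$, Theorem 4(a) applies.

Next take $C_{\rm f}=0.05$, $L_{\rm f}=0.1$, $L_{\min}=0.2$ and $I_0=1$. With an unconstrained terminal voltage, the threshold rating is $1.215$. With $U=1.2$, we have $\theta_1=0.757$ and $\theta_2=1.537$. The right side of (15) is $0.907$, so Theorem 5 applies and gives the rating $1.62$.

## VI. Proofs

### A. Auxiliary Lemmas

The first lemma is a form of the extremal aiming principle [8].

**Lemma 1.** *Consider $\dot x=Ax+B\mu+Ed$. Let $S$ be a bounded set such that, for each initial state in $S$ and each constant $d\in\mathbb D$, some control with $\|\mu\|\le M$ keeps the state in $S$. Let $\mathcal K$ be the closed convex hull of $S$. Let $x(t)$ be absolutely continuous, with projection $\bar x$ onto $\mathcal K$ and $e=x-\bar x$. Suppose that*
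$$
\dot x=A\bar x+B(\mu+\phi)+Ed+\rho(z-\bar x)+r, \tag{17}
$$
*where $d\in\mathbb D$, $\rho\ge0$, $z\in\mathcal K$, $e^\top B\mu=-M'\|B^\top e\|$ and $\|\phi\|\le M'-M$. Then $\frac{d}{dt}\frac12\|e\|^2\le\|e\|\|r\|$.*

**Proof.** Fix a time, and hence $\bar x$, $e$ and $d$. Every $z\in\mathcal K$ satisfies $e^\top(z-\bar x)\le0$. Let $x_0$ be a convex combination of points of $S$. The same combination of the corresponding controls keeps the trajectory from $x_0$ in $\mathcal K$. Evaluating that trajectory at a small time $s$ gives
$$
0\ge e^\top(x_0-\bar x)+s\big(e^\top(Ax_0+Ed)-M\|B^\top e\|\big)-cs^2,
$$
with $c$ independent of $x_0$. Let $x_0\to\bar x$, divide by $s$, and let $s\to0$. This yields
$$
e^\top(A\bar x+Ed)\le M\|B^\top e\|. \tag{18}
$$
The gradient of $\frac12\operatorname{dist}(x,\mathcal K)^2$ is $e$. Multiplying (17) by $e^\top$ and using (18) proves the claim. ∎

The set of all states reached under a causal policy with $\|\mu\|\le M$ has the property required of $S$ if it is bounded, because any disturbance history can be continued by a constant.

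**Lemma 2.** *Under (11), every solution of (9) satisfies $\|\mu\|\le J$, $\|y\|\le1$ and $\|i\|\le J$. Hence Lemma 1 applies to $\mathcal K$ with $M=J$, and*
$$
\nu\mathbb D\times J_0(\nu)\mathbb D\subset\mathcal K\subset\mathbb D\times J\mathbb D,\qquad\nu\in\{\nu_0,1\}.
$$

**Proof.** Let $h=\sin t$ and $b=\cos t$ on $[0,\pi/2]$, and let $\xi=\cos t-\psi\sin t$ on $[0,t_1]$. Extend all three functions by zero. Then $0\le\xi\le b=1-\hat h$ and $\hat\xi(t_1)=\beta$. Substitution shows that the solution of (9), (11) is
$$
y=\xi m-(1-\hat h)n+h*d,\qquad i=J_0q+\hat\xi m-\hat b\,n-b*d. \tag{19}
$$

*Voltage.* Since $m=\nu p+n$ and $n\in\mathbb D$,
$$
\|y\|\le\xi\nu+(1-\hat h-\xi)+\hat h\le1. \tag{20}
$$

*Command.* We have $\psi\ge(J+J_0)/2\ge J_0$ and $\psi\ge1-\beta$, so $\psi\lambda\ge J_0$. Therefore
$$
\|J_0q-\psi m\|\le(\psi\lambda-J_0)+\psi(\nu+1-\lambda)=J.
$$
Next,
$$
J_0q+\beta m-n=\big[J_0-(1-\beta)\lambda\big]q+\big[\beta\nu-(1-\beta)(1-\lambda)\big]p.
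$$
The two coefficients sum to $J_0+\beta(1+\nu)-1=J-1>0$. If $\lambda=1$, both are nonnegative. If $\lambda<1$, the first is zero. In either case,
$$
\|J_0q+\beta m-n\|\le J-1. \tag{21}
$$
Each of the last two expressions in (11) differs from this vector by an element of $\mathbb D$, so $\|\mu\|\le J$.

*Grid current.* By (19), $\|i\|\le f(\hat\xi,\hat b)$, where $f(s_1,s_2)=\|J_0q+s_1m-s_2n\|+s_2$. This function is convex. By $J_0\le J$ and (21), it is at most $J$ at $(0,0)$, $(\beta,0)$ and $(\beta,1)$. It suffices to show that $(\hat\xi,\hat b)$ lies in the triangle with these vertices, that is, $\beta\hat b\le\hat\xi\le\beta$. The upper bound is clear, and so is the lower bound for $t\ge t_1$. For $t\le t_1$,
$$
\hat\xi=\big(1-\psi\tan\tfrac t2\big)\sin t\ge(1-\psi\beta)\hat b=\tfrac12(1+\beta^2)\hat b\ge\beta\hat b. \qquad∎
$$

For the last lemma, use the setting of Section IV-B, with
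$$
\nu=V_0/V,\qquad W=U/V,\qquad c_\pm=\frac{W\pm1}{1+\kappa},\qquad\theta_{\rm f}=\theta_1+\theta_2<\pi.
$$
Define
$$
X(\theta)=\begin{cases}(1+\nu+c_-)\cos\theta-c_-,&0\le\theta\le\theta_1,\\ c_+\big(1-\cos(\theta_{\rm f}-\theta)\big),&\theta_1\le\theta\le\theta_{\rm f},\\0,&\theta\ge\theta_{\rm f}.\end{cases}
$$
The triangle has sides proportional to $c_+$, $1+\nu+c_-$ and $c_++c_-$. Its projection formula and the law of sines show that $X$ and $X'$ are continuous at $\theta_1$. Thus $X$ is $C^1$ and nonincreasing, and $X''+X$ equals $-c_-$ and $c_+$ on the two arcs. Integration gives
$$
\int_0^{\theta_{\rm f}}X\,d\theta=c_+\theta_2-c_-\theta_1. \tag{22}
$$

**Lemma 3.** *Let $f$ have a Lipschitz derivative on $[0,\theta_{\rm f}]$. If $f(0)=1+\nu$, $f'(0)=0$, $f(\theta_{\rm f})\ge0$ and $-c_-\le f''+f\le c_+$, then $f\ge X$ on $[0,\theta_{\rm f}]$.*

**Proof.** Let $\delta=f-X$. On $[0,\theta_1]$,
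$$\delta(\theta)=\int_0^\theta\sin(\theta-s)\,(\delta''+\delta)(s)\,ds\ge0.$$
On $[\theta_1,\theta_{\rm f}]$ we have $-\delta''-\delta\ge0$, with $\delta\ge0$ at both ends. This interval is shorter than $\pi$. Hence the Dirichlet Green's function of $-d^2/d\theta^2-1$ is nonnegative, and so is the homogeneous solution with these end values. It follows that $\delta\ge0$. ∎

### B. Proof of Theorem 1

(a) In (3), take $\sigma=1$, $\rho=0$ and $g=-\ell$. Let $s_0=1+\ell^\top v(0)$ and $i_0=\ell^\top i(0)$, and assume only that $s_0\ge0$ and $i_0\ge-J$. For $t\in[\pi/2,\pi]$,
$$
\begin{aligned}
1+\ell^\top v(t)&=s_0\cos t-i_0\sin t+\int_0^t\cos(t-s)\,\ell^\top u(s)\,ds\\
&\le2J+s_0\cos t-(J+i_0)\sin t,
\end{aligned}
$$
since $\int_0^t|\cos s|\,ds=2-\sin t$. Minimizing over $t$ gives
$$
\max_{[0,\pi]}\|v\|\ge1+\sqrt{s_0^2+(J+i_0)^2}-2J. \tag{23}
$$
For the stated initial state, this is (7). On $[0,\pi]$, a small constant $\rho$ changes the solution by $O(\rho)$, uniformly over $\|u\|\le J$.

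(b) Inequality (5) follows from (a) as $\varepsilon\to0$. For (6), suppose that a causal controller keeps $\|u\|\le J$ and $\|v\|\le1+\varepsilon$, where $\varepsilon<1$. Apply $g=\ell$, $\sigma=1$ and $\rho=0$. If $\ell^\top v\le1-\varepsilon$ for all time, then $\ell^\top i\to-\infty$, so $\ell^\top\dot v\to+\infty$, which is impossible. Hence $\ell^\top v>1-\varepsilon$ at some time.

From that time, apply $\rho=\delta^{-2}$ for a duration $\delta$. As $\delta\to0$, the current $i$ at the end of this interval tends to zero, while $v$ changes by $O(\delta)$. Then apply $g=-\ell$ and $\rho=0$. In the limit, (23) gives $\varepsilon\ge\sqrt{(2-\varepsilon)^2+J^2}-2J$. Letting $\varepsilon\to0$ yields $3J^2\ge4$, which is (6). ∎

### C. Proof of Theorem 2

Choose $\delta\in(0,\varepsilon/2]$ so that (5) and (6) remain strict with $V+\delta$ and $V_0+\delta$ in place of $V$ and $V_0$. Set
$$
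V_{\rm b}=V+\delta,\qquad\nu_0=(V_0+\delta)/V_{\rm b},\qquad\tau=\delta/(2ZI_{\max}).
$$
Then $J>2/\sqrt3$, $J_0(\nu_0)>ZI_0/V_{\rm b}$ and $\tau J=\delta/(2V_{\rm b})$. By Lemma 2, every state in $\mathcal E$ has $x$ in the interior of $\mathcal K$. This proves the claim about the nominal command, and it gives $e(0)=0$.

By (8) and (13), $\|u\|\le J$. With $y=v+\tau u$ and $\tilde g=g+\tau u\in\mathbb D$,
$$
\dot y=\mu-i,\qquad\dot i=\sigma(y-\tilde g)-\rho i.
$$
Write $\bar x=(\bar y,\bar i)$. These equations have the form (17) for the matrices of (9), with $M'=M=J$, $\phi=0$, and
$$
d=(1-\sigma)\bar y+\sigma\tilde g,\qquad z=(\bar y,0),\qquad\|r\|\le(1+\rho)\|e\|.
$$
Lemma 2 gives $d\in\mathbb D$ and $z\in\mathcal K$. Lemma 1 and Grönwall's inequality now give $e\equiv0$.

Thus $\|i\|\le J$ and $\|v\|\le1+\tau J$, that is, $\|v_{\rm c}\|\le V+3\delta/2$. All states are bounded, so solutions are global. Finally, (8) gives $\|w\|\le1+\tau J+2\kappa J/\tau$. ∎

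### D. Proof of Theorem 3

Normalize each inverter with $V_{\rm b}=V$ and its own $Z$ and $T$, and omit its index. Then (14) reads
$$\dot i=v-g-\rho i,\qquad0\le\rho\le\bar\rho:=\bar\varrho T,$$
where $g$ is now a convex combination of the PCC voltages, including $v$ itself, and the source voltages.

*Choice of the filter.* By strictness, there are $J'\in(2/\sqrt3,J)$ and $\nu_0\in(V_0/V,1]$ with $J_0'(\nu_0)>ZI_0/V$. Here $J_0'$ denotes (10) computed with $J'$. Build $\mathcal K$ from $J'$ and $\nu_0$, but keep the bound $J$ in (12). Use
$$
x=(y,j):=\big(v+\tau(u-i),\ i+\tau v\big).
$$
Take $\tau$ so small that $\mathcal E$ is mapped into the interior of $\mathcal K$, and
$$
\tau\le J_0'(1),\qquad\tau\big(1+\bar\rho(J'+\tau)\big)\le J-J'. \tag{24}
$$
Differentiation gives
$$
\dot y=\mu-j+\tau(g+\rho i),\qquad\dot j=y-g-\rho i,\qquad\tau\dot v=y-v.
$$

*Invariance.* Write $\bar x=(\bar y,\bar j)$, and let $\bar v$ be the projection of $v$ onto $\mathbb D$. Obtain $\bar g\in\mathbb D$ from $g$ by replacing every PCC voltage with its projection. Put
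$$\Delta^2=\sum_k\big(\|e_k\|^2+\|v_k-\bar v_k\|^2\big).$$
Since $i=j-\tau v$, the dynamics of $x$ have the form (17) with $M=J'$, $M'=J$, and
$$
d=\bar g,\qquad z=(\bar y,\tau\bar v),\qquad\phi=\tau\big(\bar g+\rho(\bar j-\tau\bar v)\big),\qquad\|r\|\le c\Delta,
$$
for some constant $c$. By Lemma 2 and (24), $z\in\mathcal K$ and $\|\phi\|\le J-J'$. Lemma 1 gives $\frac d{dt}\frac12\|e\|^2\le c\Delta^2$. Since $\bar y\in\mathbb D$, we also have
$$
\tau\tfrac{d}{dt}\tfrac12\|v-\bar v\|^2=(v-\bar v)^\top(y-v)\le(v-\bar v)^\top(y-\bar y)\le\Delta^2.
$$

Return to a common time scale and sum over the inverters. This gives $\frac d{dt}\Delta^2\le c'\Delta^2$ with $\Delta(0)=0$, so $\Delta\equiv0$. Hence $\|v\|\le1$ and $\|i\|\le J'+\tau\le J$. The remaining claims follow from (8), as in Theorem 2. ∎

### E. Proof of Theorem 4

(a) Identify $\mathbb R^2$ with $\mathbb C$, and take $v_{\rm g}=Ve^{{\rm j}t/T}$. Suppose that both limits hold. Since $R>0$, the last two equations of (1) form a stable system with bounded inputs, so all signals are bounded.

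Along some sequence $t_k\to\infty$, the mean $f^*=\lim t_k^{-1}\int_0^{t_k}e^{-{\rm j}t/T}f\,dt$ exists for each signal $f$ in (1). Integration by parts turns differentiation into multiplication by ${\rm j}/T$. Eliminating $i_{\rm g}^*$ gives
$$
V={\rm j}\frac RZv_{\rm c}^*-(R+{\rm j}Z)i_{\rm t}^*,\qquad v_{\rm c}^*=v_{\rm t}^*-(R_{\rm f}+{\rm j}L_{\rm f}/T)i_{\rm t}^*.
$$
Therefore
$$V\le\frac RZ\big(U+|R_{\rm f}+{\rm j}L_{\rm f}/T|\,I_{\max}\big)+\sqrt{R^2+Z^2}\,I_{\max}.$$
As $R\to0$, the right side tends to $ZI_{\max}<V$, which is a contradiction.

(b) *First stage.* Since $I_0<I_{\max}$, there is $L_1>L_{\min}$ such that (5) and (6) are strict with $L_1$ in place of $L_{\min}$. Run the corresponding filter of Theorem 2, with $\varepsilon=V$, until $\|v_{\rm c}\|=3V$ or $\|i_{\rm g}\|=2I_{\max}$. Up to that time, (8) enforces the current limit and bounds $v_{\rm t}$. If that time is finite, then $L<L_1$ by Theorem 2, and the state lies in a fixed compact set.

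*Second stage.* Choose $\tau_1>0$ with $V_1:=V+\tau_1I_{\max}/C_{\rm f}<ZI_{\max}$. From the switching time on, choose $v_{\rm t}$ so that
$$
\tau_1\dot i_{\rm t}=\mu-i_{\rm t},\qquad\mu=-I_{\max}\,y/\|y\|,\qquad y=v_{\rm c}+\tau_1i_{\rm t}/C_{\rm f}.
$$
The current limit continues to hold. For the analysis, normalize with $V_1$ and the actual $L$. Then
$$\dot y=\mu-i,\qquad\dot i=y-d-\rho i,\qquad d\in\mathbb D,$$
and $J$ lies in a fixed interval $[J_1,J_2]$ with $J_1>1$. For $x=(y,i)$,
$$
\tfrac d{dt}\tfrac12\|x\|^2\le-J\|y\|+\|i\|-\rho\|i\|^2. \tag{25}
$$
In particular, $\|x\|$ grows at a rate of at most one.

Consider a window of length $\pi$ that starts with $\|x\|=P$. On this window, $x$ differs from the undamped free oscillation $(y^\circ,i^\circ)$ with the same initial value by at most $\delta=\pi\big(J_2+1+\rho(P+\pi)\big)$. The functions $\|y^\circ\|$ and $\|i^\circ\|$ are $\pi$-periodic shifts of each other, and their sum is at least $P$. Their integrals over the window are therefore equal, and at least $\pi P/2$. By (25), the change in $\frac12\|x\|^2$ over the window is at most
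$$
-(J_1-1)\pi P/2+(J_2+1)\pi\delta .
$$
There are $\rho_0,P_0>0$, depending only on $J_1$ and $J_2$, such that this is negative whenever $\rho\le\rho_0$ and $P\ge P_0$. For such $\rho$, the norm $\|x\|$ never exceeds the larger of $P_0$ and its starting value by more than $2\pi$. For $\rho>\rho_0$, the right side of (25) is negative outside a fixed ball. Thus $x$, and hence $v_{\rm t}$, is bounded uniformly over the grids. ∎

### F. Proof of Theorem 5

Let $\Omega=\omega_{\rm r}T=\sqrt{(1+\kappa)/\kappa}$ and $t_{\rm f}=\theta_{\rm f}/\Omega$. In this proof, put $J_0=ZI_0/V$ and $\xi(t)=X(\Omega t)/(1+\nu)$. By (22), condition (16) reads
$$
J_0+(1+\nu)\hat\xi(t_{\rm f})\le J. \tag{26}
$$

*Necessity.* Take $\sigma=1$, $\rho=0$, $g=-\ell$, $v(0)=\nu\ell$ and $u(0)=i(0)=J_0\ell$. Suppose that all limits hold. As a function of $\theta=\Omega t$, the quantity $f=1+\ell^\top v\ge0$ satisfies
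$$f''+f=\frac{1+\ell^\top w}{1+\kappa}\in[-c_-,c_+].$$
Lemma 3 gives $f\ge X$. Since $\ell^\top\dot i=f\ge0$, the current $\ell^\top i$ is at least the left side of (26) for all $t\ge t_{\rm f}$. If (26) fails, then $\ell^\top\dot v$ stays below a negative constant, contradicting $f\ge0$.

*Response to the disturbance.* For sufficiency, first consider
$$
\kappa\dot u=w-v,\qquad\dot v=u-i,\qquad\dot i=v-d. \tag{27}
$$
Let $\alpha=(1-\kappa)/(1+\kappa)$. For $\Omega t=k\pi+\theta$, with $k=0,1,\dots$ and $0\le\theta<\pi$, define the nonnegative kernels
$$
a=\alpha^k\frac{1-\cos\theta}{1+\kappa},\qquad h=\alpha^k\frac{\sin\theta}{\Omega},\qquad b=\alpha^k\frac{1+\kappa\cos\theta}{1+\kappa}.
$$
The kernels $h$ and $b$ are continuous, with $\dot h=b-a$ and $b=1-\hat h$. Also $\kappa\dot a=h$, except that $\kappa a$ drops by $(1-\alpha)\alpha^{k-1}$ at $t=k\pi/\Omega$ for $k\ge1$. The integrals of the kernels are
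$$\int_0^\infty h=1,\qquad\int_0^\infty a=\int_0^\infty b=\gamma:=\frac{\pi}{2\kappa\Omega},$$
and $\gamma\le J_0$ by (15). Hence, for every $d:\mathbb R\to\mathbb D$,
$$
(u,v,i)(t)=\int_0^\infty(-a,h,-b)(s)\,d(t-s)\,ds,\qquad w(t)=\sum_{k\ge1}(1-\alpha)\alpha^{k-1}d(t-k\pi/\Omega) \tag{28}
$$
solves (27), with $\|w\|,\|v\|\le1$ and $\|u\|,\|i\|\le\gamma\le J$.

*Policy from $\mathcal F_0$.* Let $v(0)=\nu p$ and $u(0)=i(0)=J_0q$, with $p,q\in\mathbb D$. Put $m=\nu p+q$ and $\zeta=\hat\xi+\dot\xi$. The triple $(\zeta,\xi,\hat\xi)$ solves (27) with $d=0$ and a scalar input $w_\xi$. This input equals $(1-W)/(1+\nu)\le0$ on the first arc, $(1+W)/(1+\nu)\ge1$ on the second arc, and zero afterwards.

Extend $d$ by $d(t)=-q$ for $t<0$. Add to (28) the solution $(\zeta,\xi,\hat\xi)m$ and the equilibrium $u=i=(J_0-\gamma)q$, $v=0$. The sum has the required initial state, and it equals
$$
\begin{aligned}
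u&=\zeta\nu p+(J_0+\zeta-\hat a)q-a*d,\\
v&=\xi m-(1-\hat h)q+h*d,\\
i&=\hat\xi\nu p+(J_0+\hat\xi-\hat b)q-b*d.
\end{aligned}
$$

*Voltage bounds.* For $t<t_{\rm f}<\pi/\Omega$, the input is $w=w_\xi\nu p+(w_\xi-1)q$, whose norm is at most $W$ on both arcs. Afterwards $\|w\|\le1$. Applying Lemma 3 to $f=(1+\nu)(1+\kappa\cos\theta)/(1+\kappa)$ gives $\xi\le b=1-\hat h$. Hence $\|v\|\le1$, as in (20).

*Current bounds.* Since $\hat b\le\gamma\le J_0$, we have $\|i\|\le J_0+(1+\nu)\hat\xi\le J$. On $[0,t_{\rm f}]$ we have $\kappa a=\hat h$, so
$$
\kappa\tfrac d{dt}(\hat a-\zeta)=\hat h+\xi-w_\xi\le1-w_\xi .
$$
The right side equals $(W+\nu)/(1+\nu)$ on the first arc and is nonpositive on the second. By (15), it follows that $\hat a-\zeta\le J_0$ on $[0,t_{\rm f}]$. The same bound holds later, because then $\zeta\ge0$ and $\hat a\le\gamma$. Using $\nu\le1$ and $\zeta\le\hat\xi$, we obtain
$$
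\|u\|\le|\zeta|\nu+J_0+\zeta\le J_0+(1+\nu)\hat\xi\le J.
$$

*Safe set.* Let $\mathcal K\subset\mathbb R^6$ be the closed convex hull of all states $x=(u,v,i)$ reached by these solutions and by those in (28). Then $\mathcal K\subset J\mathbb D\times\mathbb D\times J\mathbb D$, and Lemma 1 applies with $M=W$.

In (28), choose the past $d(-s)=\operatorname{sign}(\dot h(s))\,p$ with $p\in\mathbb D$. On the $k$th half period, $h$ is symmetric and $\kappa a+b=\alpha^k$. At $t=0$ we therefore get
$$v=0,\qquad\kappa u+i=0,\qquad u-i=p\int_0^\infty|\dot h|=\Omega p.$$
Every point of $\mathcal F_\chi$ is a convex combination of such a state, with weight $\chi$, and a point of $\mathcal F_0$. Hence $\mathcal F_\chi\subset\mathcal K$.

*Filter.* Apply (12) with $w$ and $W$ in place of $\mu$ and $J$. System (3) has the form (17), with the terms in $\phi$ and $z$ absent, and with
$$
d=(1-\sigma)\bar v+\sigma\big(g+(R/Z)\bar i\big),\qquad\|r\|\le c\|e\|.
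$$
Here $d\in\mathbb D$, because $\|v_{\rm g}\|+RI_{\max}\le V$. Lemma 1 and Grönwall's inequality give $e\equiv0$, so all limits hold.

On a lossless network, take $d$ to be the convex combination of the projected PCC voltages and the source voltages. The same argument then applies to $\sum_k\|e_k\|^2$. ∎

## VII. Conclusions

For the circuit of [1], inequalities (5) and (6) decide, up to their equality cases, whether a hard current limit is compatible with an assignable voltage ceiling. When $V_0=V$, the rating needed for one foreseen voltage reversal is also the threshold for all admissible grids. The same inequalities suffice on networks of any size with a common, bounded $R/L$ ratio, starting from voltages below the ceiling. With a finite DC link, $I_{\rm s}$ is the threshold for current limiting itself, and (16) is the exact rating under the hypotheses of Theorem 5.

These results concern safety only. They do not establish resynchronization or a return to the voltage reference after a fault. The filters are discontinuous, and sampling and delay are not modeled. The exact rating for a prescribed DC link outside the regime of Theorem 5 remains open.
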